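\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\APP}{\operatorname{APP}}
\newcommand{\HYP}{\operatorname{HYP}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{\bf Multiplicative Approximations,\\ Instance-Optimal Quality Indicators,\\ and the Number of Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Indicator-based algorithms rank populations by a quality indicator that has no access to the Pareto front. For two objectives, maximizing the hypervolume is known to give the best multiplicative approximation on linear fronts and on the fronts $c/x$, provided the reference point is chosen suitably. We ask whether some indicator achieves this, up to constants, on every front. We call an indicator instance-optimal if there is a constant $C$ such that, on every compact front and for all $\mu\ge Ck$, its optimal sets of $\mu$ points have approximation ratio at most the $C$-th power of the best ratio attainable with $k$ points.

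We prove that instance-optimal indicators exist if and only if there are at most four objectives. Our indicator is real-valued, strictly Pareto-compliant, and needs no reference point, although it is discontinuous and the constant is large. For five or more objectives, every indicator loses a factor that grows at least like $\log^*\mu$. On the other hand, $O(k^{1+\gamma})$ points suffice for a constant power, for any fixed number of objectives and any $\gamma>0$. For weighted hypervolume indicators the threshold is lower. A suitable weight is instance-optimal for two objectives on all fronts in a given bounded box, and no weight is for three or more objectives.
\end{abstract}

\section{Introduction}

A multi-objective optimization problem usually has far more Pareto-optimal objective vectors than an algorithm can store or a user can inspect. Evolutionary algorithms therefore keep a population of bounded size $\mu$ and try to spread it over the Pareto front. Many of them do so by maximizing a \emph{quality indicator}, a function that assigns a number to every finite set of objective vectors. The best-known example is the hypervolume~\cite{ZT99}.

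What one wants from the population is easier to express by its \emph{approximation ratio}~\cite{PY00}. This is the smallest factor by which the population has to be scaled up to dominate the whole front. The ratio cannot serve as an indicator, because it refers to the unknown front. An indicator has to rank two sets in the same way whichever front they lie on. It is a basic question how much of the approximation goal such a fixed ranking can capture.

Friedrich, Neumann, and Thyssen~\cite{FNT} compared the two goals front by front for two objectives. They showed that on linear fronts and on the fronts $c/x$, a suitable reference point makes the optimal hypervolume distribution an optimal approximation. They observed numerically that the two can be far apart on other fronts, and they asked for results on broader classes of fronts and on more objectives.

The general guarantees that we know of concern the worst case. Bringmann and Friedrich~\cite{BF13} proved for two objectives that the hypervolume achieves the ratio $1+O(1/\mu)$ on fronts with given extreme points. This is the optimal order for the worst such front, and the logarithmic hypervolume improves the constant~\cite{FBVI}. These bounds say little about a front that can be approximated much better than the worst one.

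Guarantees relative to the given front are known for algorithms that explore the front and are told the desired accuracy. Vassilvitskii and Yannakakis~\cite{VY05} use at most three times the optimal number of points for two objectives. For three objectives they use four times the optimal number and essentially square the ratio. For any fixed number of objectives, a logarithmic factor in the size is achievable~\cite{KP07,DY09}. These algorithms do not provide a ranking of sets that a population-based method could maximize.

The aim of this paper is to decide whether such a ranking exists. We call an indicator \emph{instance-optimal} if there is a constant $C$ with the following property. On every compact front and for all $\mu\ge Ck$, its optimal sets of $\mu$ points have ratio at most the $C$-th power of the best ratio of $k$ points on that front. In particular, if $k$ points achieve $1+\varepsilon$ for a small $\varepsilon$, then maximizing the indicator achieves $1+O(\varepsilon)$. Our main result is the following.
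\begin{quote}
\emph{Instance-optimal indicators exist for $d\le 4$ objectives and do not exist for $d\ge5$ objectives.}
\end{quote}
For $d\le4$ we construct one strictly Pareto-compliant indicator that works for all fronts, population sizes and accuracies. It needs $\mu\ge 6000k$ and gives the power $12$ (Theorem~\ref{thm:four}). It is discontinuous, and we have not optimized the constants. For $d\ge5$ we exclude every indicator, whether or not it is Pareto-compliant, continuous or computable, and even if it knows the ideal and nadir points of the front (Theorem~\ref{thm:five}). The loss that we prove grows very slowly, like $\log^*\mu$. The true loss is also small: for every fixed $d$ and $\gamma>0$, some indicator achieves a constant power with $O(k^{1+\gamma})$ points (Theorem~\ref{thm:all}).

We also determine where the hypervolume stands. The ordinary hypervolume is not instance-optimal for two objectives, even with a reference point tailored to the front (Proposition~\ref{prop:ref}). For two objectives and fronts in a given bounded box, one fixed weighting of the hypervolume needs only $\mu\ge3k$ and gives the power $2$ (Theorem~\ref{thm:two}). For three or more objectives, no weighting is instance-optimal (Theorem~\ref{thm:three}).

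The paper is organized as follows. Section~\ref{sec:def} introduces indicators and approximations. Section~\ref{sec:hyp} treats the hypervolume and its weighted versions. Section~\ref{sec:four} constructs the indicator for up to four objectives, and Section~\ref{sec:five} contains the lower and upper bounds for more objectives. We close with some open questions.

\section{Quality Indicators and Multiplicative Approximations}\label{sec:def}

We maximize $d\ge2$ objectives with positive values. Vectors are compared coordinatewise, and adding a scalar to a vector means adding it to every coordinate. We write $\up x=\{z\mid z\ge x\}$ and $\dn X=\{z\mid z\le x\text{ for some }x\in X\}$. A set $X$ \emph{dominates} the points and the subsets of $\dn X$. An \emph{up-set} is a set that contains $\up x$ whenever it contains $x$. A \emph{front} is a nonempty compact set $F\subset\R_{>0}^d$ whose points are pairwise incomparable. It may be finite, disconnected or nonsmooth.

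\subsection{Quality indicators}

\begin{definition}
An \emph{indicator} is a real-valued function $I$ on the nonempty finite subsets of $\R^d_{>0}$. It is \emph{strictly Pareto-compliant} if $\dn X\supseteq\dn Y$ implies $I(X)\ge I(Y)$, with strict inequality when the inclusion is strict. An \emph{optimal $\mu$-distribution} of $I$ on a front $F$ is a set that maximizes $I$ among the subsets of $F$ with at most $\mu$ points.
\end{definition}

Optimal $\mu$-distributions were introduced to describe the goal that an indicator sets for an algorithm~\cite{ABBZ}. Zitzler et al.~\cite{ZTLFG} showed that indicators cannot in general decide whether one set dominates another. Their result does not restrict the quality of optimal distributions.

A \emph{weighted hypervolume}~\cite{ZBT07} is an indicator $\HYP_\nu(X)=\nu(\dn X)$, where $\nu$ is a Borel measure on $\R^d$ for which these values are finite. The ordinary hypervolume with reference point $r$ uses the Lebesgue measure on $\up r$. This class is broad. Wittmann and Boehmer~\cite{WB26} showed that every continuous, additive and weakly Pareto-compliant indicator is a sum of measures of coordinate projections of the dominated region. Placing these measures on the corresponding coordinate subspaces gives an indicator of the form $\HYP_\nu$.

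\subsection{Approximations}

\begin{definition}
The \emph{approximation ratio} $\APP(X,F)$ of $X\subseteq F$ is the least $\alpha\ge1$ such that $\alpha X$ dominates $F$. We write $\APP_k(F)$ for the least ratio of a subset of $F$ with at most $k$ points.
\end{definition}

\begin{definition}\label{def:io}
An indicator is \emph{instance-optimal} if there is a constant $C$ such that for every front $F$, every $k\ge1$ and every $\mu\ge Ck$, optimal $\mu$-distributions exist and each such distribution $X$ satisfies
\[
\APP(X,F)\le \APP_k(F)^C .
\]
\end{definition}

Except in the proof of Proposition~\ref{prop:ref}, our proofs use logarithmic coordinates. We say that $x$ \emph{$r$-covers} $y$ if $y\le x+r$. A set $X$ $r$-covers $Y$ if every point of $Y$ is $r$-covered by a point of $X$. The \emph{error} of $X$ is the least $r\ge0$ for which $X$ $r$-covers $F$, which equals $\ln\APP(X,F)$. We put $\varepsilon_k=\ln\APP_k(F)$.

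Definition~\ref{def:io} grants the indicator more points than its competitor. Some such allowance is necessary already for two objectives.

\begin{proposition}
Let $d=2$. For every indicator $I$ and every integer $R\ge2$, there are a front $F$ and an optimal $2$-distribution $X$ with $\APP(X,F)\ge\APP_2(F)^R>1$.
\end{proposition}

\begin{proof}
Suppose not. Let $o=(0,0)$, $y_i=(i,-Ri)$ and $m=R^2+R$. For $R\le i<m$, consider the front $\{o,y_i,y_{i+1}\}$. The pair $\{o,y_i\}$ has error $1$, and every other proper subset has error at least $R$. Hence $I(\{o,y_i\})>I(\{o,y_{i+1}\})$. On the front $\{o,y_R,y_m\}$, the pair $\{o,y_m\}$ has error $R$, and every other proper subset has error at least $R^2$. Hence $I(\{o,y_m\})>I(\{o,y_R\})$. These inequalities form a cycle, a contradiction.
\end{proof}

\section{Results for the hypervolume indicator}\label{sec:hyp}

\subsection{Influence of the reference point}

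On the fronts studied in~\cite{FNT}, the right reference point gives an optimal approximation. In general, every reference point may fail.

\begin{proposition}\label{prop:ref}
For every $\mu$ and every $1<\alpha\le5/4$, there is a bi-objective front $F$ with $\APP_3(F)\le\alpha$ such that, for every reference point, some optimal $\mu$-distribution $X$ of the hypervolume has $\APP(X,F)\ge3/2$.
\end{proposition}

\begin{proof}
Let $F$ consist of $(1,8)$, $(2,4)$ and the segment from $(4,2\alpha)$ to $(L,2)$, where $L$ is large. The points $(1,8)$, $(2,4)$, $(L,2)$ achieve the ratio $\alpha$.

Let $X$ be an optimal distribution with as few points as possible, and suppose its ratio is below $3/2$. Then $X$ contains $(1,8)$, $(2,4)$ and a point of the segment with first coordinate above $2L/3$. Each of them contributes positive volume. Therefore the part of the segment over $[4,2L/3]$ lies above the reference point in both coordinates.

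This part contains a piece of width $\ell=(2L/3-4)/\mu$ with no point of $X$ in its interior. Adding the midpoint of the piece gains at least $(\ell/2)^2(2\alpha-2)/L$, while removing $(2,4)$ loses at most $2$. For large $L$ the exchange increases the hypervolume, a contradiction.
\end{proof}

\subsection{Weighted hypervolume for two objectives}

The failure can be repaired by a weight that does not depend on the front. We use nested grids, as in the archiving method of Laumanns and Zenklusen~\cite{LZ11}.

\begin{theorem}\label{thm:two}
For every compact box $B\subset\R^2_{>0}$ there is a finite measure $\nu$ with the following property. On every front $F\subseteq B$ and for all $\mu\ge3k$, optimal $\mu$-distributions of $\HYP_\nu$ exist, and each such distribution $X$ satisfies $\APP(X,F)\le\APP_k(F)^2$.
\end{theorem}

\begin{proof}
In logarithmic coordinates we may assume $B\subseteq[0,\ell]^2$. Let $\Lambda_i$ be the grid of width $\delta_i=2^{-i}\ell$ in this square. Put $w_0=1$ and $w_{i+1}=w_i/(3|\Lambda_{i+1}|)$. For every $i\ge0$, place mass $w_i$ on each point of $\Lambda_i$. Since $w_i>\sum_{j>i}|\Lambda_j|w_j$, the indicator compares the sequences $(|\Lambda_i\cap\dn X|)_{i\ge0}$ lexicographically. It is upper semicontinuous on $F^\mu$, so maximizers exist.

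Let $\delta_i\ge\varepsilon_k$. We claim that $\Lambda_i\cap\dn F$ has at most $3k$ maximal points. Let $g$ be one of them. It is $\varepsilon_k$-covered by a point $c$ of a fixed optimal set of $k$ points. Let $c'$ be $c$ rounded down to $\Lambda_i$. Then $g\le c'+\delta_i$, so either $g=c'$ or $g$ shares a coordinate with $c'+\delta_i$. Each axis-parallel line contains at most one maximal point, which proves the claim.

Thus $3k$ points of $F$ dominate $\Lambda_j\cap\dn F$ for all $j\le i$. Every optimal distribution must do the same, so its error is at most $\delta_i$. As $\delta_0\ge\varepsilon_k$, the error is at most $2\varepsilon_k$.
\end{proof}

\subsection{Weighted hypervolume for three or more objectives}

With three objectives, a thin layer above one point can attract the entire population.

\begin{theorem}\label{thm:three}
Let $d\ge3$. For every weighted hypervolume, every $\mu$, every integer $R\ge2$ and every $\alpha>1$, there are a finite front $F$ and an optimal $\mu$-distribution $X$ with $\APP_5(F)\le\alpha$ and $\APP(X,F)\ge\alpha^R$. For $\alpha$ close enough to $1$, the front can be placed in any given box with nonempty interior.
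\end{theorem}

\begin{proof}
By keeping further objectives constant, we may assume $d=3$. We use logarithmic coordinates with unit $\ln\alpha$ and an arbitrary origin. For $1\le i\le R\mu$, let
\[
T_i=((i-1)R^2,\,iR^2]\times(-iR,\,-(i-1)R]\times(0,R].
\]
Each $T_i$ consists of $R$ half-open cubes of side $R$. Take two copies of this arrangement, differing by the translation $(H,-H,0)$, where $H$ is large in terms of $R$ and $\mu$. Among all their cubes, choose one of least measure $m$, and let $p$ be its upper corner. Put $p^j=p+R-2Re_j$ for $j=1,2,3$, where $e_j$ is the $j$-th unit vector. The points $p^j$ dominate all of $\dn p$ except this cube.

Now consider the copy that does not contain the chosen cube, and use its coordinates. Each $T_i$ has measure at least $Rm$. Hence its intersection with one of the $R$ layers $s-1<z_3\le s$ has measure at least $m$. Some layer $s$ has this property for a set $J$ of $\mu$ indices $i$. Let
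\[
w^i=(iR^2,\,-(i-1)R,\,s)\quad(i\in J),\qquad c=(R^3\mu,\,0,\,s-1).
\]
The front $F$ consists of $p,p^1,p^2,p^3,c$ and the points $w^i$. The first five points $1$-cover it. The part of $T_i$ in layer $s$ is dominated by $w^i$ and by no other point of $F$.

A set with error below $R$ contains $p,p^1,p^2,p^3$. If an optimal distribution contains these four points, it misses some $w^i$. Replacing $p$ by $w^i$ loses at most $m$ and gains at least $m$. This gives an optimal distribution with error at least $R$. The diameter of the construction is a multiple of $\ln\alpha$ that is bounded in terms of $R$ and $\mu$, which proves the last claim.
\end{proof}

\section{Results for up to four objectives}\label{sec:four}

To go further we need indicators that are not measures. We first show that a sequence of adaptively chosen monotone optimization problems defines an indicator. We then reduce the task of handling all accuracies at once to the task of handling one accuracy. Finally, we solve the latter for four objectives.

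\subsection{From queries to indicators}

Write $x\succ y$ if $(\sum_jx_j,x_1,\dots,x_d)$ is lexicographically larger than the corresponding vector of $y$. This total order extends dominance. Comparing coordinate sums shows that
\begin{equation}\label{eq:sum}
x\succeq y\ \text{ and }\ x\le y+r\quad\Longrightarrow\quad y\le x+(d-1)r .
\end{equation}
For $\delta=2^j$ with $j\in\Z$, let $\Gamma_\delta=(\delta(\Z+\frac12))^d$. Let $\fl{y}_\delta$ be the largest point of $\Gamma_\delta$ that is at most $y$. For a compact set $F$, let $F_\delta=\{\fl{y}_\delta\mid y\in F\}$, which is finite. Because of the shift by $\frac12$, grids of different widths have no coordinate value in common.

A \emph{query} consists of a width $\delta$ and a nondecreasing function $\varphi\colon\Gamma_\delta\to\R\cup\{-\infty\}$. It ranks the grid points with $\varphi>-\infty$ first by $\varphi$ and then by $\succ$. Its \emph{answer} on $F$ is the highest-ranked point of $F_\delta$. If there is none, the answer is \emph{void}, which ranks below all points. Using the value $-\infty$, a query can be restricted to any up-set. A \emph{strategy} asks an infinite sequence of queries, each determined by the previous answers. The sequence of answers is the \emph{transcript} of $F$. To dominate a list of answers means to dominate those that are not void.

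\begin{lemma}\label{lem:ind}
For every strategy there is an indicator $I$ with the following properties.
\begin{enumerate}
\item[(a)] If $\dn X\supseteq\dn Y$, then $I(X)\ge I(Y)$. Equality implies that $X$ and $Y$ have the same transcript.
\item[(b)] Optimal $\mu$-distributions exist on every front and for every $\mu$.
\item[(c)] If some $\mu$ points of a front $F$ dominate the first $m$ answers on $F$, then so does every optimal $\mu$-distribution on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compare two transcripts at their first difference, where both answer the same query. The possible answers to a query form a countable totally ordered set. Hence every interval contains disjoint closed subintervals of positive length, one for each answer and in the same order. Starting from $[0,1]$, the transcript of $X$ selects a nested sequence of intervals. Let $I(X)$ be the supremum of their left endpoints. Then $I$ orders sets exactly as their transcripts are ordered.

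Every set dominates its own answers. Moreover, if $X$ dominates the first $m$ answers on $Y$, then the first $m$ answers on $X$ are lexicographically at least those on $Y$. Indeed, as long as the transcripts agree, the next query is the same. If its answer on $Y$ is $g$ and $x\ge g$ lies in $X$, then $\fl{x}_\delta$ ranks at least as high as $g$. This observation proves (a).

For (b), only finitely many sequences of $m$ first answers occur for tuples in $F^\mu$. By the observation, the tuples that attain the best sequence are exactly those that dominate it. They form a nonempty compact set, and these sets decrease with $m$. Any tuple in their intersection is optimal.

For (c), let $Y\subseteq F$ consist of the given points. By the observation, $Y$ and $F$ have the same first $m$ answers. The transcript of an optimal distribution lies between those of $Y$ and $F$, so it also starts with these answers.
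\end{proof}

\subsection{All accuracies at once}

The strategy will work on finer and finer grids. We cannot afford to approximate the front anew on each of them, because their number is not bounded in terms of $k$. We therefore need a procedure whose cost depends only on what is still missing. In the next definition we identify a grid with $\Z^d$.

\begin{definition}
A \emph{$(K,\kappa,\gamma)$-refinement} is a deterministic procedure that has query access to a finite set $G\subset\Z^d$ and is given a subset $L\subseteq G$. It asks finitely many queries and satisfies two conditions.
\begin{enumerate}
\item[(i)] The set $L$ together with the points returned by the queries $K$-covers $G$.
\item[(ii)] Let $C\subseteq G$ be any set that $1$-covers $G$. Call a point of $C$ \emph{active} if $L$ does not $(d-1)$-cover it, and let $n$ be the number of active points. Then at most $\kappa n^\gamma$ queries return a point.
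\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:scales}
Suppose that a $(K,\kappa,\gamma)$-refinement with $\gamma\ge1$ exists in dimension $d$, and let $t=\lceil\log_2(2K+2d+5)\rceil$. Then there is a strictly Pareto-compliant indicator that has optimal distributions on every front and satisfies the following. Whenever
\[
\mu\ge 2\kappa\,(3t(k-1))^\gamma+(d+2)k+3,
\]
every optimal $\mu$-distribution $X$ on a front $F$ has $\APP(X,F)\le\APP_k(F)^{2K+2}$.
\end{lemma}

\begin{proof}
We describe a strategy for an arbitrary nonempty compact set $F$ and use the indicator of Lemma~\ref{lem:ind}.

In phase $0$, ask for the $\succ$-largest point $x^0$ of $F_1$. Then ask for a point $g\in F_1$ maximizing $\max_j(g_j-x^0_j)$, and let $\Delta\ge0$ be this maximum. Let $\delta_0$ be the least power of two that is at least $\Delta+1$. Put $P_0=\{x^0\}$ and $\delta_i=2^{-i}\delta_0$. The set $P_0$ $\delta_0$-covers $F$.

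Phase $i\ge1$ uses the width $\delta=\delta_i$, which we omit from $\fl{\cdot}$. It has two steps.
\begin{enumerate}
\item For each $x\in P_{i-1}$, ask for the $\succ$-largest point $z$ of $F_\delta\cap\up(x-(2d+1)\delta)$. Keep $z$ if $z\ge x-(d+1)\delta$, and reject it otherwise. Let $L_i$ be the set of kept points.
\item Run the refinement on $G=F_\delta$ and $L=L_i$. Let $P_i$ consist of $L_i$ and the points returned.
\end{enumerate}
Each $P_i$ consists of answers and $(K+1)\delta_i$-covers $F$. Hence two finite sets with the same transcript have the same dominated region, and the indicator is strictly Pareto-compliant. Step 1 also ensures that
\begin{equation}\label{eq:peak}
\text{every }z\in L_i\text{ is the $\succ$-largest point of }F_\delta\cap\up(z-d\delta).
\end{equation}

Put $\varepsilon=\varepsilon_k$ and note that $\delta_0\ge\varepsilon$. Fix any $m\ge0$ with $\delta_m\ge\varepsilon$. We show that $\mu$ points of $F$ dominate all answers of phases $0,\dots,m$.

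\emph{The answers of Step 2.} Let $N(r)$ be the least size of a subset of $F$ that $r$-covers $F$. Consider phase $i$, and let $C$ be such a subset for $r=\delta$. Put $s=2K+2d+4$. Call $c\in C$ \emph{isolated} if no other point of $C$ $s\delta$-covers it.

We claim that the rounding of an isolated point $c$ is not active. Choose $x\in P_{i-1}$ with $x\ge c-(2K+2)\delta$, and let $z$ be the answer for $x$ in Step 1. If $y\in F$ satisfies $y\ge x-(2d+1)\delta$, then any point of $C$ that $\delta$-covers $y$ is at least $c-s\delta$, and so equals $c$. Thus $y\le c+\delta$ for all such $y$. Taking $y\ge x$ gives $x\le c+\delta$. Hence $\fl c\ge x-2\delta$, and so $z\succeq\fl c$. Taking $y$ with $\fl y=z$ gives $z\le\fl c+\delta$. By~\eqref{eq:sum},
\[
z\ge\fl c-(d-1)\delta\ge x-(d+1)\delta .
\]
So $z$ is kept and $(d-1)\delta$-covers $\fl c$, as claimed.

Join each non-isolated point of $C$ to one other point that $s\delta$-covers it. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is $3$-colorable. Delete the non-isolated points of a color that contains at least a third of them. The remaining points $(s+1)\delta$-cover $F$, and $s+1\le2^t$. Therefore the number $n_i$ of active points in the rounding of $C$ satisfies
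\[
n_i\le3\,\bigl(N(\delta_i)-N(2^t\delta_i)\bigr).
\]
These bounds telescope, and we get $\sum_{i=1}^m n_i\le3t(N(\delta_m)-1)\le3t(k-1)$. The total number $A$ of points returned in Step 2 of phases $1,\dots,m$ is thus at most $\kappa(3t(k-1))^\gamma$.

\emph{The rejected answers.} Phase $i$ rejects at most $|P_{i-1}|-|L_i|$ answers. Since $|P_i|-|L_i|$ is at most the number of points returned in Step 2 of phase $i$, at most $1+A$ answers are rejected in total.

\emph{The kept answers.} Let $C^*\subseteq F$ have at most $k$ points and error $\varepsilon$. Write $z\in L_i$ as $\fl y$ with $y\in F$, and assign it to a point $c\in C^*$ with $y\le c+\varepsilon$. If $\fl{c+\varepsilon}=\fl c$, then $c$ dominates $z$. Otherwise we call $c$ \emph{critical} in phase $i$.

In either case $z\le\fl c+\delta$. So~\eqref{eq:peak} gives $z\succeq\fl c$, and~\eqref{eq:sum} gives $z\ge\fl c-(d-1)\delta$. Two points of $L_i$ assigned to the same $c$ therefore $d\delta$-cover each other. By~\eqref{eq:peak} they are equal.

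If $c$ is critical in phase $i$, then one of the $d$ intervals $(c_j,c_j+\varepsilon]$ contains an odd multiple of $\delta_i/2$. For $i<i'<m$, an odd multiple of $\delta_i/2$ and an odd multiple of $\delta_{i'}/2$ differ by at least $\delta_{i'}/2\ge\varepsilon$. Hence each interval accounts for at most one phase before $m$, and $c$ is critical in at most $d+1$ of the phases $1,\dots,m$. So $C^*$ dominates all kept answers with at most $(d+1)k$ exceptions.

Every answer is dominated by some point of $F$. Altogether, at most
\[
2+A+(1+A)+k+(d+1)k\le\mu
\]
points of $F$ dominate the answers of phases $0,\dots,m$. By Lemma~\ref{lem:ind}(c), every optimal $\mu$-distribution dominates $P_m$ and has error at most $(K+1)\delta_m$. If $\varepsilon>0$, choose $m$ with $\delta_m<2\varepsilon$. If $\varepsilon=0$, let $m$ tend to infinity.
\end{proof}

\subsection{A refinement for four objectives}

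Our procedure sweeps through the objective space and calls a two-dimensional greedy routine, as the three-objective algorithm of~\cite{VY05} does. The additional observation is that a point $c\in C$ that nearly dominates the current sweep point must nearly agree with it in some coordinate. This lets us count the work on two-dimensional staircases.

\begin{lemma}\label{lem:four}
For $d=4$ there is a $(5,196,1)$-refinement.
\end{lemma}

\begin{proof}
Start with $X=L$. A \emph{violation} is a point of $G$ that $X$ does not $5$-cover. As long as there is a violation, we perform a \emph{round}. We first ask for a violation $y$ for which $(y_4,y_3)$ is lexicographically largest. This is one query, with $\varphi(g)=g_4+\arctan(g_3)/\pi$ on an up-set.

Then we run one \emph{chain} for each $j\in\{1,2,3\}$. Let $a<b$ be the other two indices in $\{1,2,3\}$. Put $v=y-1$, except that $v_4=y_4+2$ if $j\le2$. Let $u_0=-\infty$. Step $h=1,2,\dots$ of the chain is as follows.
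\begin{itemize}
\item Among the points $w\in G$ with $w\ge v$ and $w_a\ge u_{h-1}+2$, ask for a point $w^h$ with largest coordinate $b$. If there is none, the chain ends.
\item Among the points $p\in G$ with $p\ge v-1$ and $p_b\ge w^h_b-1$, ask for a point $p^h$ with largest coordinate $a$. Add $p^h$ to $X$ and put $u_h=p^h_a$.
\end{itemize}
The chain ends because $u_h\ge w^h_a\ge u_{h-1}+2$. Note that $p^h\ge y-2$. Fix a set $C\subseteq G$ that $1$-covers $G$ and has $n$ active points. We use three facts.
\begin{enumerate}
\item[(1)] The violation $y'$ of any later round has $y'_4\le y_4$, and it has $y'_3\le y_3$ if $y_4'=y_4$. It is not $5$-covered by any point $p^h$ of the present round.
\item[(2)] Every $c\in C$ with $c\ge y-2$ is active, since otherwise $L$ would $5$-cover $y$. Moreover, $c_i<y_i$ for some $i\le3$, or $c_4\le y_4$. Otherwise $c$ would be a violation with a larger fourth coordinate than $y$.
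\item[(3)] For every $g\in G$ with $g\ge v$, some point $p$ added by the chain has $p_a\ge g_a-1$ and $p_b\ge g_b-1$. Indeed, take the first $h$ with $g_a\le u_h+1$. Then $g_b\le w^h_b\le p^h_b+1$.
\end{enumerate}

\emph{The number of rounds.} Assign each round to a point $c\in C$ with $c\ge y-1$. By (2), $c$ is active.

Suppose first that $c_4\ge y_4+2$. By (2), $c_j=y_j-1$ for some $j\le3$. Apply (3) to $c$ in chain $j$. This gives $p$ with $p_i\ge c_i-1$ for all $i\le3$ and $p_4\ge y_4-2$. A later violation $y'\le c+1$ would be $2$-covered by $p$. So no later round is assigned to $c$.

Otherwise $y_4\in\{c_4-1,c_4,c_4+1\}$. Apply (3) to $c$ in chain $3$. This gives $p$ with $p_i\ge c_i-1$ for $i=1,2$ and $p_i\ge y_i-2$ for $i=3,4$. By (1), no later round with $y'_4=y_4$ is assigned to $c$.

Hence there are at most $4n$ rounds. In particular, the procedure ends and satisfies condition (i).

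\emph{The number of steps.} In a chain, choose $c^h\in C$ with $c^h\ge w^h-1$. Then $c^h\ge v-1\ge y-2$, so $c^h$ is active and is a candidate for $p^h$. The point $c^{h+1}$ is not a candidate for $p^h$, because $c^{h+1}_a>u_h$. Therefore
\begin{equation}\label{eq:chain}
u_{h-1}<c^h_a\le u_h\qquad\text{and}\qquad c^{h+1}_b<w^h_b-1\le c^h_b .
\end{equation}
By (2), we can give step $h$ a \emph{type} $(i,s)$ with $s=c^h_i$, where either $i\le3$ and $s\in\{y_i-2,y_i-1\}$, or $i=4$ and $s\in\{y_4-2,y_4-1,y_4\}$. The case $i=4$ occurs only for $j=3$, since $c_4^h\ge y_4+1$ for $j\le2$. The three chains of a round thus have at most $6+6+9=21$ steps that are the last of their type in their chain. This accounts for at most $84n$ steps.

It remains to count the other steps. By~\eqref{eq:chain}, their types have $i\notin\{a,b\}$, so $i\in\{j,4\}$. Fix $j$ and such a type $(i,s)$, and let $i'$ be the other element of $\{j,4\}$. Let $S$ be the set of active points $c$ with $c_i=s$. Let $S(\theta)$ be the projection of $\{c\in S\mid c_{i'}\ge\theta\}$ to the coordinates $a,b$.

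Order the maximal points of $S(\theta)$ by increasing coordinate $a$. For consecutive maximal points $e,e'$, call $(e_a,e'_b)$ a \emph{corner}. Inserting one point into a planar set creates at most two corners. Hence the sets $S(\theta)$, $\theta\in\Z$, have at most $2|S|$ corners altogether.

Let step $h$ have type $(i,s)$, and let $h'>h$ be a step of the same chain and type. For $\theta=v_{i'}-1$, the projections of $c^h$ and $c^{h'}$ lie in $S(\theta)$. Let $e$ be the last maximal point of $S(\theta)$ with $e_b\ge w^h_b-1$. It exists and has $e_a\ge c^h_a$. It is the projection of a candidate for $p^h$, so $e_a\le u_h<c^{h'}_a$. Hence there is a next maximal point $e'$, and $c^{h'}_b\le e'_b<w^h_b-1$. We charge step $h$ to the corner $q=(e_a,e'_b)$. It satisfies
\[
(y_a-2,\;y_b-2)\le q\le(p^h_a,\;p^h_b)\qquad\text{and}\qquad u_{h-1}<e_a\le u_h .
\]
By the second condition, a chain charges each corner of a given type at most once.

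Suppose a later round with violation $y'$ charges $q$ for the same $j$ and type. Then $y'$ exceeds $p^h$ by at most $2$ in the coordinates $a$ and $b$. By (1), the same holds in coordinate $4$. If $i=j$, then $y'_j\le s+2\le y_j+1\le p^h_j+3$, which contradicts (1). If $i=4$, then $j=3$, and $y'_4=y_4$ would give $y'_3\le y_3\le p^h_3+2$, which again contradicts (1). As $y_4\in\{s,s+1,s+2\}$, the corner is charged at most three times in this case.

Summing over $s$, the types with $i=j$ account for at most $2n$ steps for each of the three values of $j$. The types with $i=4$ account for at most $3\cdot2n$ steps. In total there are at most $96n$ steps, and at most $4n+2\cdot96n=196n$ queries return a point.
\end{proof}

\begin{theorem}\label{thm:four}
For $d\le4$ there is a strictly Pareto-compliant indicator with the following property. On every front $F$ and for all $\mu\ge6000k$, optimal $\mu$-distributions exist, and each such distribution $X$ satisfies
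\[
\APP(X,F)\le\APP_k(F)^{12}.
\]
\end{theorem}

\begin{proof}
By appending constant objectives, we may assume $d=4$. Combine Lemmas~\ref{lem:scales} and~\ref{lem:four}. Here $t=5$, and $2\cdot196\cdot15(k-1)+6k+3\le6000k$.
\end{proof}

\section{Results for five or more objectives}\label{sec:five}

\subsection{No indicator is instance-optimal}

We construct a finite set $U$ that cannot be approximated well by $\mu$ of its points, although any $\mu+1$ of its points are approximated well by far fewer points of $U$. An indicator has to prefer some $\mu$ points of $U$, and it cannot tell whether the front contains one more point that they miss.

The set $U$ comes from layers of rectangles. Layered covering instances of this kind, without a bound on the dimension, go back to the work of Chuzhoy et al.~\cite{CGH} on the asymmetric $k$-center problem. We realize the layers in the plane by repeatedly substituting a system of rectangles into the digit construction of Pach and Tardos~\cite{PT10,PT13}.

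A \emph{rectangle} in the grid of cells $\{1,\dots,a\}^2$ is a product of two integer intervals. An \emph{$R$-system} of side $a$ consists of families $\mathcal R_0,\dots,\mathcal R_R$ of rectangles, called layers, with two properties.
\begin{itemize}
\item The members of $\mathcal R_0$ are single cells, called \emph{bottom cells}, and there is at least one.
\item The members of the other layers have nonnegative weights. For $\ell<R$, each member of $\mathcal R_\ell$ is contained in members of $\mathcal R_{\ell+1}$ of total weight at least $1$.
\end{itemize}
The \emph{weight} of the system is the sum of all weights. Its \emph{cover number} is the least number of its rectangles, from any layers, whose union contains all bottom cells.

\begin{lemma}\label{lem:rect}
Suppose there is an $R$-system of side $a$, weight $w$ and cover number $\tau$. Let $T\ge1$ be an integer, and put $q=2a+1$, $D=2qT$ and $N=Dq^{D-1}$. Then there is an $(R+1)$-system of side $q^D$, weight at most $N(w+a^2/T)$ and cover number at least $N\tau/2$.
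\end{lemma}

\begin{proof}
Index the cells of the new grid by pairs $(x,y)$ of words of length $D$ over $\{1,\dots,q\}$. The word $x$ gives the column, with $x_1$ as the most significant digit. The word $y$ gives the row, with $y_D$ as the most significant digit.

Fixing $x_1,\dots,x_{i-1}$ and $y_{i+1},\dots,y_D$ defines a rectangle, which we call a \emph{site} of stage $i$. There are $N$ sites, and each cell lies in one site of each stage. The digits $x_i,y_i$ divide a site of stage $i$ into $q\times q$ blocks. Place a stretched copy of the given system on the blocks with $x_i,y_i\le a$.

The copies of layer $\ell$ form the new layer $\ell+1$. The copies of the old bottom cells get weight $1/T$, and all other weights are retained. The new bottom cells are the cells that lie in at least $T$ members of the new layer $1$. The weight is as claimed.

Suppose fewer than $N\tau/2$ rectangles contain all new bottom cells. We may assume that they all belong to copies, since a new bottom cell can be replaced by a member of layer $1$ containing it. More than $N/2$ copies contribute fewer than $\tau$ rectangles. In each of these copies, \emph{mark} an old bottom cell that none of its chosen rectangles contains. It suffices to find a cell that lies in at least $T$ marked blocks and lies outside the copy in every other stage. Such a cell is a new bottom cell, and no chosen rectangle contains it.

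A cell $(x,y)$ corresponds to the sequence of words
\[
s_i=(x_1,\dots,x_i,y_{i+1},\dots,y_D),\qquad 0\le i\le D .
\]
Move $i$ replaces the letter $y_i$ by $x_i$, and the other letters name the site. Conversely, every sequence in which move $i$ affects only letter $i$ corresponds to a cell. Call move $i$ \emph{allowed} if $x_i>a$, or $y_i>a$, or $(x_i,y_i)$ is the marked block of the site. Let $h_i(s)$ be the largest number of marked moves in a sequence of $i$ allowed moves that ends in $s$. Thus $h_0=0$.

Fix a site of stage $i$. It corresponds to $q$ words, which differ only in letter $i$. Let $u(\xi)$ and $v(\xi)$ be the values of $h_{i-1}$ and $h_i$ on the word with letter $\xi$. Put $M=\max_\xi u(\xi)$ and $M'=\max_{\xi>a}u(\xi)$. Then $v(\xi)\ge M$ for $\xi>a$, and $v(\xi)\ge M'$ for $\xi\le a$. Hence
\[
\sum_\xi v(\xi)\ \ge\ (a+1)M+aM'\ \ge\ aM+(a+1)M'\ \ge\ \sum_\xi u(\xi).
\]
Equality throughout forces $u$ and $v$ to be constantly $M$. This is impossible if the site has a marked block, because the marked move then gives the value $M+1$.

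So no site decreases the sum of the values, and each marked site increases it by at least $1$. It follows that $\sum_sh_D(s)\ge N/2=Tq^D$. Thus $h_D(s)\ge T$ for some word $s$, which gives the required cell.
\end{proof}

Let $\log^*\mu$ be the number of times that $\log_2$ has to be applied to $\mu$ to reach a value of at most $1$. The \emph{ideal} and \emph{nadir} points of a front are its coordinatewise maximum and minimum.

\begin{theorem}\label{thm:five}
Let $d\ge5$, let $\mu$ be sufficiently large, and put $R=\lfloor\frac12\log^*\mu\rfloor$ and $k=\lfloor\mu/2^R\rfloor$. For every $\alpha>1$ and every indicator, there are a finite front $F$ and an optimal $\mu$-distribution $X$ with
\[
\APP_k(F)\le\alpha\qquad\text{and}\qquad\APP(X,F)>\alpha^R .
\]
This holds even if the indicator may depend on $\mu$, on $\alpha$, and on the ideal and nadir points of the front. In particular, no indicator is instance-optimal for $d\ge5$.
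\end{theorem}

\begin{proof}
By appending constant objectives, we may assume $d=5$. Start with the $0$-system that consists of one cell, and apply Lemma~\ref{lem:rect} $R$ times. When the current side is $a$, use $T=8^Ra^2$. The ratio $\rho$ of weight to cover number starts at $0$, and each application replaces it by at most $2\rho+2\cdot8^{-R}$. We obtain an $R$-system with weight $w$ and cover number $\tau$ such that $w/\tau\le2\cdot4^{-R}$.

The successive sides satisfy $a_1=3^{6\cdot8^R}$ and $a_{\ell+1}\le2^{a_\ell^5}$ for $\ell\ge1$. Hence $a_{\ell+1}^6\le2^{a_\ell^6}$, and $\log^*(a_R^6)\le R+\log^*R+O(1)$. For large $\mu$ this gives $\tau\le a_R^2\le\mu$.

Place $\lfloor\mu/\tau\rfloor+1$ disjoint translates of the system side by side. Their cover number exceeds $\mu$. Add a layer $R+1$, consisting of one rectangle of weight $1$ that contains everything. The total weight is $W\le4\mu\cdot4^{-R}+1$.

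We use logarithmic coordinates with unit $\ln\alpha$, and put $H=R+1$. Map a rectangle $[x,x']\times[y,y']$ of layer $\ell$ to the point
\[
(-Hx,\ Hx',\ -Hy,\ Hy',\ -\ell).
\]
Let $U'$ be the set of these points, with the same weights, and let $U$ be the set of maximal points of $U'$. The set $U$ has two properties.

First, no $\mu$ points of $U$ have error less than $H$ on $U$. Such points would also $r$-cover $U'$ for some $r<H$. But a rectangle $r$-covers a bottom cell only if it contains the cell and lies in a layer $\ell\le R$. This contradicts the bound on the cover number.

Second, any $\mu+1$ points of $U$ can be $1$-covered by $k-10$ points of $U$. Every point of $U'$ is $1$-covered by points of $U'$ of total weight at least $1$. By averaging, for every $Y\subseteq U$ some point of $U'$, and hence some point of $U$, $1$-covers at least $|Y|/W$ points of $Y$. After $\lceil RW\rceil$ greedy choices, at most $e^{-R}(\mu+1)$ points remain, and these cover themselves. The number of points used is at most
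\[
RW+1+e^{-R}(\mu+1)=o(\mu/2^R),
\]
which is at most $k-10$ for large $\mu$.

Now fix the indicator that belongs to the ideal and nadir points of $U$, and let $X$ be an optimal $\mu$-distribution on $U$. By the first property, some $y\in U$ is not $R$-covered by $X$. By the second, some $C\subseteq U$ with at most $k-10$ points $1$-covers $X\cup\{y\}$. Let $E$ consist of at most ten points of $U$ that attain the maximum and the minimum of each coordinate, and put
\[
F=X\cup\{y\}\cup C\cup E .
\]
This front has the same ideal and nadir points as $U$. Since $X\subseteq F\subseteq U$, the set $X$ is an optimal $\mu$-distribution on $F$. Its error exceeds $R$, while $C\cup E$ has at most $k$ points and error at most $1$.
\end{proof}

\subsection{Slightly larger populations suffice}

We finally show that the obstruction disappears when the population is slightly superlinear in $k$. The next lemma combines a sweep with rebuilding at geometrically spaced times, in the manner of Bentley and Saxe~\cite{BS80}. A query to a finite subset of $\Z^m$ maximizes a nondecreasing function as before. Here the rule for breaking ties is irrelevant.

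\begin{lemma}\label{lem:layers}
For all integers $m,h\ge1$ there are constants $R,\kappa$ and a procedure with the following property. The procedure has query access to finite sets $A_0,\dots,A_R\subset\Z^m$. Suppose that for each $r<R$ some unknown set $B_r\subseteq A_{r+1}$ dominates $A_r$, and let $b=\sum_r|B_r|$. Then the procedure ends, at most $\kappa b^{1+(m-1)/h}$ of its queries return a point, and the returned points dominate $A_0$.
\end{lemma}

\begin{proof}
For $m=1$, ask for the largest point of $A_0$. Let $m\ge2$, and let $\Pi$ be the procedure for dimension $m-1$, with constants $R',\kappa'$ and exponent $\beta=1+(m-2)/h$. Put $R=hR'+1$. We call the last coordinate of a point its \emph{height}, and write $\pi$ for the projection that deletes it.

For $z=2,4,8,\dots$ we make an attempt that starts with $P=\emptyset$ and has at most $z^h$ rounds. In each round, ask for a highest point of $A_0$ that $P$ does not dominate. If there is none, the whole procedure ends. Otherwise let $\theta$ be its height. Then, for each $\ell\in\{1,\dots,h\}$ such that $z^{\ell-1}$ divides the number of the round, make the following \emph{call of order $\ell$}. Form the up-set
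\[
W=\{x\in\Z^m\mid x_m\ge\theta\text{ and }\pi(x)\notin\dn\pi(P)\},
\]
and run $\Pi$ on the sets $\pi(A_r\cap W)$ with $(\ell-1)R'+1\le r\le\ell R'+1$. Each of these queries is a query to $A_r$, and we add the points of $A_r$ that are returned to $P$. Abort the call if it returns more than $\kappa'z^{\ell\beta}$ points.

An attempt returns $O\bigl(z^h+\sum_\ell z^{h-\ell+1}z^{\ell\beta}\bigr)=O(z^{h\beta+1})$ points. If $b=0$, then $A_0$ is empty and no point is returned. Otherwise, the first $z$ with $z^h>b$ is at most $2b^{1/h}$. It therefore suffices to show that an attempt with $z^h>b$ ends the procedure. Suppose it does not.

The height $\theta$ never increases during the attempt, and all points of $P$ have height at least $\theta$. Let group $0$ be $B_0$. For $\ell\ge1$, let group $\ell$ be the disjoint union of the $B_r$ with $(\ell-1)R'<r\le\ell R'$. A point of a group \emph{arrives} in the first round in which $\theta$ is at most its height. It is \emph{alive} while it lies in $W$. A point can become alive only when it arrives.

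Since $W$ is an up-set, the sets $\pi(B_r\cap W)$ satisfy the hypothesis of $\Pi$. Hence a call of order $\ell$ is not aborted if fewer than $z^\ell$ points of group $\ell$ are alive. The set $A_{(\ell-1)R'+1}$ dominates all groups below $\ell$. So after such a call, no point of these groups is alive.

Divide the rounds into consecutive blocks of length $z^\ell$. We claim that for $\ell=h,h-1,\dots,0$ there is a block in which fewer than $z^\ell$ points arrive, and at whose start no point of the groups $0,\dots,\ell$ is alive. This holds for $\ell=h$. Given such a block for some $\ell\ge1$, none of its calls of order $\ell$ is aborted. These calls occur at the ends of its $z$ blocks of length $z^{\ell-1}$. Thus no point of the groups $0,\dots,\ell-1$ is alive at the start of any of these shorter blocks. In one of them fewer than $z^{\ell-1}$ points arrive, which proves the claim.

For $\ell=0$ we obtain a round in which no point arrives, and at whose start no point of $B_0$ is alive. Let $x\in A_0$ be the point found in this round, and choose $c\in B_0$ with $c\ge x$. Then $c$ has arrived earlier and is not alive, so $\pi(c)\le\pi(p)$ for some $p\in P$. Also $p_m\ge\theta=x_m$. Hence $p\ge x$, a contradiction.
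\end{proof}

\begin{theorem}\label{thm:all}
For every $d$ and every $\gamma>0$ there are a constant $C$ and a strictly Pareto-compliant indicator with the following property. On every front $F$ and for all $\mu\ge Ck^{1+\gamma}$, optimal $\mu$-distributions exist, and each such distribution $X$ satisfies $\APP(X,F)\le\APP_k(F)^C$.
\end{theorem}

\begin{proof}
Choose $h$ with $(d-1)/h\le\gamma$, and take $R$ and $\kappa$ from Lemma~\ref{lem:layers} with $m=d$. Given $L\subseteq G\subset\Z^d$, put $K=R+d-1$, and let $V$ be the up-set of all points that $L$ does not $K$-cover. Run the procedure on the sets $A_r=(G+r)\cap V$. A query to $A_r$ is a query to $G$ shifted by $r\le R$. Hence $L$ and the points of $G$ that are returned $K$-cover $G$.

Suppose that $C'\subseteq G$ $1$-covers $G$ and has $n$ active points. For $r<R$, the sets $B_r=(C'+r+1)\cap V$ satisfy the hypothesis of the lemma. They contain only translates of active points, so $b\le Rn$. We thus have a $(K,\kappa R^{1+\gamma},1+\gamma)$-refinement, and Lemma~\ref{lem:scales} completes the proof.
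\end{proof}

\section{Conclusions}

We have asked whether a fixed ranking of sets can lead to near-optimal multiplicative approximations on every Pareto front, when constant factors are allowed in the population size and in the exponent of the ratio. The answer depends on the number of objectives. The ordinary hypervolume fails already for two objectives, whatever the reference point. A weighted hypervolume succeeds for two objectives on a bounded domain, but none succeeds for three. General indicators succeed for up to four objectives. From five objectives on, every indicator fails, although populations of size $O(k^{1+\gamma})$ restore the guarantee.

Several questions remain open. For $d\ge5$, our lower and upper bounds do not determine the exact trade-off between population size and ratio. For $d\le4$, it would be useful to find an indicator with small constants, and to decide whether a continuous one exists. Finally, our results describe the optimization goal of an indicator. They do not say how quickly an evolutionary algorithm reaches it.

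\begin{thebibliography}{99}

\bibitem{ABBZ} A.~Auger, J.~Bader, D.~Brockhoff, and E.~Zitzler. Theory of the hypervolume indicator: optimal $\mu$-distributions and the choice of the reference point. In \emph{Proc.\ FOGA}, pages 87--102, 2009.

\bibitem{BS80} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1:301--358, 1980.

\bibitem{BF13} K.~Bringmann and T.~Friedrich. Approximation quality of the hypervolume indicator. \emph{Artificial Intelligence}, 195:265--290, 2013.

\bibitem{CGH} J.~Chuzhoy, S.~Guha, E.~Halperin, S.~Khanna, G.~Kortsarz, R.~Krauthgamer, and J.~Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. \emph{Journal of the ACM}, 52:538--551, 2005.

\bibitem{DY09} I.~Diakonikolas and M.~Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. \emph{SIAM Journal on Computing}, 39:1340--1371, 2009.

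\bibitem{FBVI} T.~Friedrich, K.~Bringmann, T.~Vo{\ss}, and C.~Igel. The logarithmic hypervolume indicator. In \emph{Proc.\ FOGA}, 2011.

\bibitem{FNT} T.~Friedrich, F.~Neumann, and C.~Thyssen. Multiplicative approximations, optimal hypervolume distributions, and the choice of the reference point. \emph{Evolutionary Computation}, 23(1), 2015. arXiv:1309.3816.

\bibitem{KP07} V.~Koltun and C.~H. Papadimitriou. Approximately dominating representatives. \emph{Theoretical Computer Science}, 371:148--154, 2007.

\bibitem{LZ11} M.~Laumanns and R.~Zenklusen. Stochastic convergence of random search methods to fixed size Pareto front approximations. \emph{European Journal of Operational Research}, 213:414--421, 2011.

\bibitem{PT10} J.~Pach and G.~Tardos. Coloring axis-parallel rectangles. \emph{Journal of Combinatorial Theory, Series A}, 117:776--782, 2010.

\bibitem{PT13} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{Journal of the American Mathematical Society}, 26:645--658, 2013.

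\bibitem{PY00} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc.\ FOCS}, pages 86--92, 2000.

\bibitem{VY05} S.~Vassilvitskii and M.~Yannakakis. Efficiently computing succinct trade-off curves. \emph{Theoretical Computer Science}, 348:334--356, 2005.

\bibitem{WB26} M.~T. Wittmann and N.~Boehmer. Understanding Pareto compliant quality indicators via axiomatic analysis. arXiv:2612.23361, 2026.

\bibitem{ZBT07} E.~Zitzler, D.~Brockhoff, and L.~Thiele. The hypervolume indicator revisited: On the design of Pareto-compliant indicators via weighted integration. In \emph{Proc.\ EMO}, pages 862--876, 2007.

\bibitem{ZT99} E.~Zitzler and L.~Thiele. Multiobjective evolutionary algorithms: A comparative case study and the strength Pareto approach. \emph{IEEE Transactions on Evolutionary Computation}, 3:257--271, 1999.

\bibitem{ZTLFG} E.~Zitzler, L.~Thiele, M.~Laumanns, C.~M. Fonseca, and V.~Grunert da Fonseca. Performance assessment of multiobjective optimizers: An analysis and review. \emph{IEEE Transactions on Evolutionary Computation}, 7:117--132, 2003.

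\end{thebibliography}

\end{document}
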